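# Planning with a Simulator is Exponentially Hard for Matching, but Not for a Single Resource

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequential decisions are driven by an outside process, such as demand or prices, that is too complex to tabulate but can be sampled from a generative model. For resource allocation under an arbitrary process of this kind, existing near-optimal planners use a number of simulations that is exponential in the horizon $T$ or in a power of the inverse accuracy $1/\epsilon$. We ask whether this is necessary, and show that in general it is. Achieving regret $\epsilon T$ can require $\exp(\tilde\Omega(\epsilon^{-1/2}))$ simulated paths, even for unweighted fractional matching in graphs of degree three. For a single resource with concave rewards, however, quasi-polynomially many paths suffice. This class includes multiple stopping with any number of exercise rights, and capacitated inventory control under arbitrarily correlated demand. For multiple stopping, we achieve regret $\epsilon$ with $\exp(O(\log^3(T/\epsilon)))$ paths, and regret $\epsilon T$ with $\exp(O(\log^3(2/\epsilon)))$ paths for every horizon.

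## 1 Introduction

Planning with a generative model is a basic problem in reinforcement learning. An agent observes the present state, samples possible futures, and then acts. In many applications the complicated part of the state is *exogenous*: the agent does not influence it, and controls only something simple, such as a stock level.

Consider a seller with a fixed number of seats who receives one offer per period. The seller has a learned model that predicts future offers from everything observed so far. Dynamic programming is out of reach, because every history is a separate state. Solving each simulated future in hindsight does not work either, because the value of waiting depends on *when* information arrives. To account for this, the seller can simulate further futures from within each simulated future, but then the cost grows exponentially with the horizon.

Cetin, Chen and Goldberg (2025) showed that this dependence on the horizon can be avoided. For online packing linear programs with sparse columns, they obtain regret $\epsilon T$ with a number of simulated paths per decision that does not depend on $T$. That number is $(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$, even for our seller.

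This leaves the following question. *Is exponentially much simulation necessary for near-optimal allocation under general correlations?* We answer it both for general packing and for a single resource, and the two answers differ.

### 1.1 Our contributions: simulation requirements for planning

1. **Matching requires exponentially many simulations** (Theorem 4.1). The bound is unconditional and holds in unweighted graphs of degree three. So the dependence on $\epsilon$ in the result of Cetin, Chen and Goldberg must be exponential in a power of $1/\epsilon$. The same construction shows that a small controlled state space does not by itself make planning easy.
2. **A single resource with concave rewards requires only quasi-polynomially many** (Theorem 4.2). We assume nothing about the exogenous process, and the bound does not depend on the size of the stock.
3. **For multiple stopping, the bound can be made independent of the horizon** (Theorem 5.1). At regret $\epsilon T$, we improve $(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ paths per decision to $\exp(O(\log^3(2/\epsilon)))$ paths for the whole episode.

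Our upper bounds are not polynomial, and their constants are too large for practical use.

### 1.2 Related Work

**Algorithms.** Random trees (Broadie and Glasserman, 1997) and sparse sampling (Kearns et al., 2002) work on arbitrary state spaces at a cost exponential in the horizon. Multilevel methods improve the dependence on accuracy but remain exponential in the horizon (Zhou et al., 2021; Şen et al., 2026).

For a single stop, Goldberg and Chen (2018) obtain additive error $\epsilon$ with $\exp(O(\epsilon^{-2}))T^{O(1/\epsilon)}$ paths; see also AmaniHamedani et al. (2026). Goldberg and Chen ask for approaches to multiple stopping that do not nest single stopping problems, since nesting is efficient only for a constant number of stops. The closest work to ours is that of Cetin et al. (2025), discussed above. Zhang and Jaillet (2025) give a related gradient method for multistage convex programs.

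In inventory control, near-optimal sampling-based policies are known for independent demands (Levi, Roundy and Shmoys, 2007). For general correlations, the classical guarantee is a factor of two (Levi, Pál, Roundy and Shmoys, 2007; Levi et al., 2008). Sinclair et al. (2023) study hindsight planning with exogenous inputs, where the guarantees include a problem-dependent bias.

**Lower bounds.** The lower bound of Kearns et al. (2002) hides a reward among exponentially many controlled states. Braverman and Pasricha (2014) prove oracle lower bounds for layered compound options. Papadimitriou et al. (2021) prove computational hardness of approximating the best online weighted matching. Our bound is information-theoretic and concerns unweighted matching.

**Techniques.** Our lower bound combines recursive secret sharing (Shamir, 1979), random fingerprints (Rabin, 1981), and the round-by-round soundness argument of the sum-check protocol (Lund et al., 1992).

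Our upper bound works with marginal values, which are standard in multiple stopping (Meinshausen and Hambly, 2004). When adjustment costs are linear, marginal values are known to be values of stopping games (Karatzas and Wang, 2001). We do not have such an identity. Instead, we build a stopping game from an *approximate* marginal value and show that it halves the error.

We solve this game by smoothing and Newton's method. This step draws on the Newton interpretation of policy iteration (Puterman and Brumelle, 1979), recursive linearization of smoothed Bellman equations (Grill et al., 2019), and the self-concordance-type property of the logistic function (Bach, 2010). Section 5 uses the drift-plus-penalty method (Neely, 2010).

## 2 Allocation Problems

### 2.1 Preliminaries

An **exogenous process** is a sequence $X_1,\dots,X_T$, with $T\ge2$, in a standard Borel space. The state $X_t$ records the time and the entire history, so the process is Markov without loss of generality. We write $X'$ for a random successor of a state $x$, and append a dummy state $X_{T+1}$. All functions are assumed measurable.

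For a function $g$ on an interval of integers, let $\nabla g(b)=g(b)-g(b-1)$. We call $g$ **concave** if $\nabla g$ is nonincreasing. We write $\operatorname{clip}(v)=\min\{1,\max\{0,v\}\}$. Logarithms are natural, and all implicit constants are absolute.

### 2.2 Defining matching and single-resource problems

**Definition 2.1.** In **online matching**, there is a set of resources of capacity one. In period $t$ a request arrives, and $X_t$ determines which resources are adjacent to it. The decision maker irrevocably assigns at most one unit of the request, possibly fractionally, to adjacent resources without exceeding their capacities. The reward is the total amount assigned.

This is an online packing problem in which every option uses only one resource.

**Definition 2.2.** A **single-resource problem of rate $k$** has a stock $b\in\mathbb Z$ with a given initial value. Each state $x$ determines

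1. a nonempty interval of integers $I_x\subseteq[-k,k]$,
2. a concave function $w_x:I_x\to\mathbb R$,
3. a concave function $h_x:\mathbb Z\to\mathbb R$ with $|\nabla h_x|\le1$.

The decision maker chooses $u\in I_x$, receives $w_x(u)+h_x(b-u)$, and continues with stock $b-u$.

To ensure that expectations exist, we assume that $w_x$ and $h_x(0)$ are uniformly bounded. The bound does not enter our results. Our simulation counts do not depend on $k$, so the integer grid can be arbitrarily fine.

### 2.3 Examples of single-resource problems

**Multiple stopping:** Each state has an offer $z(x)\in[0,1]$, and at most $K$ offers may be accepted. Take initial stock $K$, $I_x=\{0,1\}$ and $w_x(u)=z(x)u$. Let $h_x(b)=\min\{b,0\}$ in the last period and $h_x=0$ before it. Dropping an acceptance beyond the first $K$ loses at most one unit of reward and saves one unit of penalty. So every policy for the penalized problem gives a feasible policy that is at least as good.

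**Capacitated inventory control:** Split each day into two periods. In the first, $-u$ is the amount ordered, subject to a capacity and a convex cost. In the second, the only action is to withdraw that day's bounded demand, and $-h_x$ is the normalized holding and backlog cost.

**Energy storage:** Here $u$ is the amount sold, or bought if negative. The function $w_x$ describes the current price and spread, and $h_x$ penalizes leaving the operating range.

### 2.4 A measure of what one unit is worth

The optimal value of a single-resource problem is given by $V(X_{T+1},\cdot)=0$ and

$$Q(x,b)=h_x(b)+\mathbb E\,V(X',b),\qquad V(x,b)=\max_{u\in I_x}\{w_x(u)+Q(x,b-u)\}.$$

**Definition 2.3.** The **price** is $p(x,b)=V(x,b)-V(x,b-1)$. The **continuation price** is $c(x,b)=Q(x,b)-Q(x,b-1)$.

Both lie in $[-T,T]$, because the action sets do not depend on $b$. Both are nonincreasing in $b$, by backward induction. Indeed, suppose $Q(x,\cdot)$ is concave, and let $u_1,u_2$ be optimal at $b-1,b+1$. Playing the floor and the ceiling of $(u_1+u_2)/2$ at $b$ shows that $2V(x,b)\ge V(x,b-1)+V(x,b+1)$.

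## 3 The Planning Framework

A planner knows how states determine actions and rewards, but does not know the law of the exogenous process. Each period has three steps.

1. The planner observes $X_t$.
2. It makes calls to a simulator. One call takes a state and returns an independent path from that state to the end of the horizon.
3. It chooses an action, possibly at random.

**Definition 3.1.** A planner has **budget** $N$ if it never makes more than $N$ simulator calls during an episode. Its **regret** is the expected reward of the best online policy that knows the law of the process, minus its own expected reward.

Our lower bound allows calls at arbitrary states and unlimited computation. Our algorithms call the simulator only at states they have observed or simulated.

## 4 How many simulations are needed to plan?

### 4.1 A lower bound for matching

Our lower bound also covers **MDPs with exogenous inputs**. In these, a controlled state in a finite set is updated by a known function of itself, the action and the exogenous state.

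**Theorem 4.1 (lower bound on the simulation budget).** *Let $q=2^r$ with $r\ge6$, and let $j=\lfloor q/(4r)\rfloor-1$. In each of the following classes, every planner with budget less than $2^j$ has regret at least $1/2$ on some instance.*

1. *Online matching with $T\le q^2/2$ requests, in which every request and every resource has degree at most three.*
2. *MDPs with exogenous inputs that have $q$ controlled states, two actions, at most $q/4$ decisions, and a single terminal reward in $\{0,1\}$.*

*In particular, guaranteeing regret $\epsilon T$ for matching in graphs of degree at most three requires budget*

$$\exp\left(\Omega\left(\frac{\epsilon^{-1/2}}{\log(1/\epsilon)}\right)\right).$$

**Proof intuition of Theorem 4.1:** We attach a secret $r$-bit label to each history. The planner holds a claim about the current label and wins if its claim is true at the end. In each round, both the label and the claim are shortened by a random hash. The label then gains a fresh secret bit, and the claim gains a bit chosen by the planner.

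A policy that knows the labels can keep a true claim true. A false claim can be repaired only through a hash collision, which is rare. So the planner has to start with the right claim.

However, after $r$ rounds the fresh bits completely mask the earlier label. A single descendant therefore gives no information about it, and the planner has to learn about two. Repeating this $j$ times forces $2^j$ simulations. In the matching instance, the claim is the position of a displaced request. The proof is in Appendix A.

### 4.2 An upper bound for a single resource

**Theorem 4.2 (upper bound on the simulation budget).** *For every $\epsilon\in(0,1]$, there is a planner that has regret at most $\epsilon k$ on every single-resource problem of rate $k$ and horizon $T$, with budget*

$$\exp\left(O\left(\log T\cdot\log^2\frac T\epsilon\right)\right).$$

Multiple stopping has rate $k=1$ however many exercise rights there are, so the regret is then at most $\epsilon$. With unit-cost real arithmetic and function evaluations, the running time is at most $\mathrm{poly}(T,k)$ times a bound of the same form.

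**Proof intuition of Theorem 4.2:** It suffices to estimate prices. Suppose that we guess a price $m$ and act as if it were correct. If the guess is too low, we consume too much, and the remaining stock becomes even more valuable. If the guess is too high, the opposite happens. So the true price always lies between our guess and the resulting continuation price.

Now suppose that all guesses are accurate to within $\rho$, and follow the trajectory they generate. The observation above gives one backward recursion that bounds the error from above and another that bounds it from below. Up to a shift by $\rho$, *these are the same recursion*. Solving it places the price in an interval of length $\rho$, where before we had length $2\rho$.

The recursion is scalar, and $O(\log T)$ Newton steps solve it to sufficient accuracy. Each step needs only a constant number of additional levels of nested simulation. The total depth of nesting is thus $O(\log T\cdot\log(T/\epsilon))$ rather than $T$. The proof is in Appendix B.

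## 5 The budget for multiple stopping can be independent of the horizon

When the number of exercise rights is proportional to $T$, the natural target is regret $\epsilon T$. In this regime we can remove $T$ from the bound.

**Theorem 5.1 (long horizons).** *For every $\epsilon\in(0,1]$, there is a planner for multiple stopping with regret at most $\epsilon T$ and budget $\exp(O(\log^3(2/\epsilon)))$. This holds for every horizon, every number of exercise rights, and every exogenous process.*

We divide time into $O(\epsilon^{-2})$ blocks and apply Theorem 4.2 to a virtual seller who sees each block before acting in it. The real seller cannot copy these decisions, since it learns them one block too late. It can still follow the virtual seller's consumption by adjusting an acceptance threshold, and this loses little reward on every path. The proof is in Appendix C.

## 6 Conclusion

The cost of planning with a simulator depends on the structure of what the agent controls. Matching can require exponentially many simulations, as can control of a small but unstructured state space. A single stock with concave rewards never does, however complicated the exogenous process is.

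Two questions remain open. We do not know whether a polynomial budget suffices for a single resource. Our lower bound also uses a growing number of resources, so it leaves open the case of any fixed number greater than one.

## A Proof of Theorem 4.1

### A.1 Constructing the instance

Let $H=(j+1)r\le q/4$. For $\xi\in\mathbb F_2^{r-1}$, define the two-to-one linear map

$$\phi_\xi:\mathbb F_2^r\to\mathbb F_2^{r-1},\qquad \phi_\xi(z)=(z_1,\dots,z_{r-1})+z_r\xi.$$

The process is driven by **challenges** $\xi_1,\dots,\xi_H$. The first $r$ are zero, and the others are independent and uniform in $\mathbb F_2^{r-1}$.

The possible sequences $(\xi_{r+1},\dots,\xi_t)$, for $r\le t\le H$, form a tree of depth $jr$. A **labeling** assigns a vector in $\mathbb F_2^r$ to each node, subject to one rule. If a node has label $s$, then its child under challenge $\xi$ has label $(\alpha,\phi_\xi(s))$ for some bit $\alpha$, which we call the child's **free bit**.

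Labelings form a vector space over $\mathbb F_2$. For a fixed labeling, let $s_t$ be the label of the node reached at time $t\ge r$. Thus $s_r$ is the root label.

Each labeling defines a matching instance. The resources are the pairs $(t,z)$ with $0\le t\le H$ and $z\in\mathbb F_2^r$. Requests arrive in layers, in a fixed order within each layer.

1. Layer $-1$ is a single request, adjacent only to resource $(0,0)$.
2. For $0\le t<H$, layer $t$ reveals $\xi_{t+1}$. It has one request for each $z$, adjacent to resource $(t,z)$ and to the two resources $(t+1,(a,\phi_{\xi_{t+1}}(z)))$ with $a\in\mathbb F_2$.
3. Layer $H$ reveals $s_H$. It has one request for each $z$. This request is isolated if $z=s_H$, and is otherwise adjacent only to resource $(H,z)$.

All degrees are at most three, and $T=1+(H+1)q\le q^2/2$. The observed states do not contain the labels of internal nodes. So a simulator call can be answered by drawing any missing challenges and reading the label of one leaf.

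### A.2 Main Proof

*Proof of Theorem 4.1.* We first show that an online policy that knows the labeling matches all $T-1$ non-isolated requests. It follows a path of resources $(t,z^t)$ with $z^0=0$.

The first $r$ steps are plain shifts, so the policy can choose its bits to reach $z^r=s_r$. Afterwards it copies the free bits, so that $z^t=s_t$. The request in layer $-1$ takes $(0,0)$. For $t<H$, the request for $z^t$ in layer $t$ takes $(t+1,z^{t+1})$. Every request for $z\ne z^t$ in a layer $0\le t\le H$ takes $(t,z)$. The only request left over is the isolated one.

Now draw the labeling uniformly at random, and fix a planner with budget less than $2^j$. Let $U_t$ be the unassigned amount among the non-isolated requests of layer $t$. The average regret is $\mathbb E\sum_{t=-1}^H U_t$.

Let $\mu_t(z)$ be the amount of resource $(t,z)$ used by layer $t-1$. The request for $z$ in layer $t$ can place at most $1-\mu_t(z)$ on this resource. So at least $\mu_t(z)$ of that request is either unassigned or placed on the next layer of resources. In particular,

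$$\sum_z\mu_r(z)\ge1-\sum_{t<r}U_t.$$

For $t\ge r$, let $F_t=\sum_{z\ne s_t}\mu_t(z)$ be the mass on false claims. By Lemma A.3 below, $s_r$ is uniform and independent of $\mu_r$. Hence

$$\mathbb E F_r\ge1-\frac1q-\mathbb E\sum_{t<r}U_t. \tag{1}$$

Let $r\le t<H$. If $\phi_{\xi_{t+1}}(z-s_t)\ne0$, then both successors of $z$ differ from $s_{t+1}$. Therefore

$$F_{t+1}\ge\sum_{z\ne s_t}\mu_t(z)\,\mathbf 1\{\phi_{\xi_{t+1}}(z-s_t)\ne0\}-U_t.$$

The real challenge $\xi_{t+1}$ is independent of $(\mu_t,s_t)$. Lemma A.1 then gives

$$\mathbb E F_{t+1}\ge\left(1-\frac2q\right)\mathbb E F_t-\mathbb E U_t. \tag{2}$$

Finally, $U_H\ge F_H$. Combining this with (1) and (2),

$$\mathbb E\sum_{t=-1}^H U_t\ge\left(1-\frac1q\right)\left(1-\frac2q\right)^{jr}\ge1-\frac{2H}q\ge\frac12.$$

So the regret is at least $1/2$ for some fixed labeling, which proves part 1.

For part 2, take the controlled state $z\in\mathbb F_2^r$, initially $0$. After seeing challenge $\xi$, the planner picks a bit $a$ and moves to $(a,\phi_\xi(z))$. It receives reward one if its final state is $s_H$. The optimal value is one.

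Any planner for this MDP defines a path of resources, and hence a matching planner as at the start of the proof. That matching planner leaves one non-isolated request unmatched if the path misses $s_H$, and none otherwise. The two regrets are equal, so the same bound applies.

For the final statement, let $\epsilon$ be small and take the largest power of two with $q^2<1/\epsilon$. Then $\epsilon T<1/2$ and $j=\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$. ∎

### A.3 Properties of the labeling

**Lemma A.1.** *If $\delta\ne0$ and $\xi$ is uniform, then $\Pr[\phi_\xi(\delta)=0]\le2/q$.*

*Proof.* If $\delta_r=0$, then $\phi_\xi(\delta)=(\delta_1,\dots,\delta_{r-1})\ne0$. Otherwise, $\phi_\xi(\delta)$ is uniform on a set of size $q/2$. ∎

**Lemma A.2.** *In a tree of depth $ir$, let $\Lambda$ be a set of fewer than $2^i$ leaves. For every $y\in\mathbb F_2^r$, some labeling has root label $y$ and vanishes on $\Lambda$.*

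*Proof.* We use induction on $i$. For $i=0$, the set $\Lambda$ is empty.

For $i\ge1$, let $v$ be a node at depth $r$ whose subtree contains the most leaves of $\Lambda$. Every other subtree at that depth contains fewer than $2^{i-1}$ of them.

Let $\alpha_1,\dots,\alpha_r$ be the free bits along the path to $v$. Each enters at coordinate one and moves one coordinate per step. None reaches coordinate $r$ before depth $r$, so none is multiplied by a challenge on the way to $v$. By linearity, the label of $v$ is

$$Ay+(\alpha_r,\dots,\alpha_1)$$

for a matrix $A$ determined by the path.

Choose these bits so that the label of $v$ is zero, and set the other free bits at depths up to $r$ to zero. Label the subtree of $v$ by zeros. Extend the labeling to each other subtree by the induction hypothesis. ∎

**Lemma A.3.** *If the labeling is uniform and the planner has budget less than $2^j$, then $s_r$ is uniform and independent of everything the planner sees and does before layer $r$.*

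*Proof.* The real requests before layer $r$ are deterministic. Fix the planner's random choices and the challenges drawn by the simulator. The planner's view is then determined by its transcript of leaf labels.

A given transcript reads a set $\Lambda$ of fewer than $2^j$ leaves. The labelings that produce it are exactly those that agree with it on $\Lambda$. Adding the labeling from Lemma A.2 permutes this set and shifts the root label by $y$. Since $y$ is arbitrary, every root label is equally likely given the transcript. ∎

## B Proof of Theorem 4.2

### B.1 Notation

A **$\rho$-oracle** for a function is a randomized map whose output is always within $\rho$ of the function's value. A **$\rho$-estimator** is an algorithm that achieves this with probability at least $3/4$ at each input. Different calls use independent randomness.

By Hoeffding's inequality, the median of $O(\log(2/\delta))$ runs of an estimator fails with probability at most $\delta$. The following lemma lets us analyze estimators as though they never failed.

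**Lemma B.1.** *Suppose that a procedure makes at most $N$ oracle calls, whatever answers it receives, and succeeds with probability at least $7/8$ for every $\rho$-oracle. If each call is replaced by the median of $O(\log(2N))$ runs of a $\rho$-estimator, then it succeeds with probability at least $3/4$.*

*Proof.* Make each median fail with probability at most $1/(8N)$. At each input, conditioning the median on being accurate defines a $\rho$-oracle. The executions with the medians and with this oracle can be coupled to agree except with probability $1/8$. ∎

### B.2 Algorithm description

Suppose that we have a $\rho$-oracle for the price $p$, where $\rho\le T$. We define an **auxiliary chain** whose states are triples $y=(x,b,m)$ with $|m-p(x,b)|\le\rho$. A transition from $y$ has three steps.

1. Let $u(x,m)$ be the largest maximizer of $w_x(u)-mu$ over $I_x$, and set $b'=b-u(x,m)$.
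2. Sample $X'$, and let $M'$ be the oracle's output at $(X',b')$. If $X'$ is the dummy state, set $M'=0$ and declare the new state terminal.
3. Output $Y'=(X',b',M')$ and $R=(\nabla h_x(b')+M'-m)/\rho$.

This uses one simulator call and at most one oracle call, and $|R|\le5T/\rho$. Define $G=0$ at terminal states, and otherwise

$$G(y)=\operatorname{clip}\big(\mathbb E_y[R+G(Y')]\big). \tag{3}$$

> **Algorithm 1:** $\mathrm{refine}(x,b,\rho)$
>
> 1. Let $m$ be the oracle's output at $(x,b)$.
> 2. Use Lemma B.4 and a median to compute $\hat G$ such that $|\hat G-G(x,b,m)|\le1/4$ with probability at least $7/8$.
> 3. Return $m+\rho(\hat G-1/2)$.

### B.3 The main proof

*Proof of Theorem 4.2.* We first construct an $\eta$-estimator for $p$, where $\eta\le1$.

By Lemma B.3 below, $p(x,b)$ is within $\rho/2$ of $m+\rho(G(x,b,m)-1/2)$. So Algorithm 1 has error at most $3\rho/4$ with probability at least $7/8$. For $\rho\ge\eta$, Lemma B.4 bounds its simulator and oracle calls by $(T/\eta)^{O(\log T)}$.

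By Lemma B.1, we can therefore turn a $\rho$-estimator that uses $N$ simulator calls into a $(3\rho/4)$-estimator that uses $(T/\eta)^{O(\log T)}(N+1)$ calls. The constant zero is a $T$-estimator. After $O(\log(T/\eta))$ refinements, we obtain an $\eta$-estimator whose number of calls is

$$\exp\big(O(\log T\cdot\log^2(T/\eta))\big). \tag{4}$$

The same bound holds for estimating $c(x,b)$, since this is the price in the problem where the action at $x$ is forced to be zero.

We now describe the planner. At $(x,b)$, let $u_0=\min I_x$. The value of action $u$ is

$$J(u)=w_x(u)+Q(x,b-u)=w_x(u)+Q(x,b-u_0)-\sum_{v=u_0+1}^{u}c(x,b-v+1).$$

Split the at most $2k$ elements of $I_x\setminus\{u_0\}$ into at most $\lceil2T/\eta\rceil$ consecutive groups, each of size at most $\lfloor\eta k/T\rfloor+1$. In each group, estimate $c(x,b-v+1)$ at one element $v$, truncate the estimate to $[-T,T]$, and use it for the whole group.

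By taking medians, we make all these estimates $\eta$-accurate except with probability $\eta/T$. The planner plays an action that maximizes the resulting approximation of $J(u)-Q(x,b-u_0)$.

Its loss relative to $\max_uJ(u)=V(x,b)$ is at most the sum of the absolute errors over all $v$. The function $c(x,\cdot)$ is monotone, with total variation at most $2T$. So when the estimates are accurate, this sum is at most

$$2k\eta+\frac{\eta k}T\cdot2T=4k\eta.$$

Otherwise it is at most $4kT$. The expected loss in one period is thus at most $8k\eta$.

By telescoping the Bellman equation, the regret is the sum of these expected losses. Taking $\eta=\epsilon/(8T)$ gives regret at most $\epsilon k$. The whole episode uses $\mathrm{poly}(T/\epsilon)$ runs of the estimator, so (4) gives the stated budget. ∎

### B.4 Halving the error

**Lemma B.2.** *Let $m\in\mathbb R$ and $b'=b-u(x,m)$. If $p(x,b)>m$, then $c(x,b')\ge p(x,b)$. If $p(x,b)<m$, then $c(x,b')\le p(x,b)$.*

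*Proof.* We omit $x$ and write $u=u(x,m)$. By concavity, $\nabla w(v)\le m$ for $v>u$ and $\nabla w(v)\ge m$ for $v\le u$, wherever these differences are defined.

Suppose that $p(b)>m$, and let $v$ be an optimal action at stock $b$. Playing $v$ at stock $b-1$ shows that $p(b)\le c(b-v)$. If $v>u$, then playing $v-1$ at stock $b-1$ shows that $p(b)\le\nabla w(v)\le m$, a contradiction. So $v\le u$. Since $c$ is nonincreasing, $c(b')\ge c(b-v)\ge p(b)$.

Suppose that $p(b)<m$, and let $v$ be an optimal action at stock $b-1$. Playing $v$ at stock $b$ shows that $p(b)\ge c(b-v)$. If $v<u$, then playing $v+1$ at stock $b$ shows that $p(b)\ge\nabla w(v+1)\ge m$, a contradiction. So $v\ge u$, and $c(b')\le c(b-v)\le p(b)$. ∎

**Lemma B.3.** *For a state $y=(x,b,m)$ of the auxiliary chain, let $e(y)=(p(x,b)-m)/\rho$. Then*

$$G(y)-1\le e(y)\le G(y).$$

*Proof.* At terminal states, $e=G=0$. At any other state, the terms involving $M'$ cancel in

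$$\bar e(y):=\mathbb E_y[R+e(Y')]=\frac{c(x,b')-m}\rho.$$

By Lemma B.2, $e\le\bar e$ when $e>0$, and $e\ge\bar e$ when $e<0$. Since $|e|\le1$, it follows that

$$\operatorname{clip}(\bar e+1)-1\le e\le\operatorname{clip}(\bar e).$$

If the lemma holds at the next time step, then $\bar e\le\mathbb E_y[R+G(Y')]\le\bar e+1$. Applying $\operatorname{clip}$ gives

$$e\le\operatorname{clip}(\bar e)\le G\le\operatorname{clip}(\bar e+1)\le e+1.$$

Backward induction completes the proof. ∎

### B.5 Solving the clipped recursion

**Lemma B.4.** *Consider a Markov chain that reaches a terminal state within $T$ steps, and whose transitions return $(R,Y')$ with $|R|\le B$, where $B\ge1$. The solution $G$ of (3) has a $\frac14$-estimator that samples at most $(TB)^{O(\log T)}$ transitions.*

Let $\sigma(s)=1/(1+e^{-s})$. For $\beta\ge1/2$, we replace $\operatorname{clip}$ by

$$f_\beta(v)=\int_0^1\sigma(\beta(v-s))\,ds.$$

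This function takes values in $(0,1)$, as does

$$\kappa_\beta(v):=1-f_\beta'(v)=\sigma(-\beta v)+\sigma(\beta(v-1)).$$

Let $G_\beta=0$ at terminal states. At other states, let

$$C_\beta(y)=\mathbb E_y[R+G_\beta(Y')],\qquad G_\beta(y)=f_\beta(C_\beta(y)).$$

**Lemma B.5.** *The following hold for $\beta\ge1/2$.*

1. *If $|v-\hat v|\le\frac1{2\beta}$, then $|f_\beta(v)-f_\beta(\hat v)-f_\beta'(\hat v)(v-\hat v)|\le\frac{\kappa_\beta(\hat v)}{4\beta}$.*
2. *$|\partial_\beta G_\beta|\le6/\beta$ at every state.*
3. *$|G_\beta-G|\le(1+\log T)/\beta$ at every state.*

*Proof.* For part 1, the inequality $0\le\sigma'\le\sigma$ gives $|f_\beta''|=|\kappa_\beta'|\le\beta\kappa_\beta$. Hence $\kappa_\beta\le e^{1/2}\kappa_\beta(\hat v)$ between $\hat v$ and $v$. The Taylor remainder is at most $e^{1/2}\kappa_\beta(\hat v)/(8\beta)$, and $e^{1/2}<2$.

For part 2, let $\Psi(a)=\int_a^\infty s\sigma'(s)\,ds$. The integrand is odd and $\sigma'(s)\le e^{-|s|}$, so

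$$0\le\Psi(a)\le(1+|a|)e^{-|a|}\le1.$$

A change of variables gives

$$\partial_\beta f_\beta(v)=\frac{\Psi(\beta(v-1))-\Psi(\beta v)}{\beta^2}.$$

If $v\notin[0,1]$, then $\kappa_\beta(v)\ge1/2$, so $|\partial_\beta f_\beta(v)|\le2\kappa_\beta(v)/\beta^2$. If $v\in[0,1]$, we use $e^{-a}\le2\sigma(-a)$ for $a\ge0$ to get $|\partial_\beta f_\beta(v)|\le2(1+\beta)\kappa_\beta(v)/\beta^2$. Both bounds are at most $6\kappa_\beta(v)/\beta$.

Writing $\kappa=\kappa_\beta(C_\beta(y))$, the chain rule gives

$$|\partial_\beta G_\beta(y)|\le\kappa\,\frac6\beta+(1-\kappa)\,\mathbb E_y|\partial_\beta G_\beta(Y')|.$$

Backward induction proves part 2. The inductive bound also justifies differentiating under the expectation.

For part 3, let $\theta=(\log T)/\beta$. Then

$$f_\beta(v)\le\min\left\{1,\frac{\log(1+e^{\beta v})}\beta\right\}\le\min\left\{1,\ \max\{v,\theta\}+\frac1{T\beta}\right\}.$$

So for every $a\ge0$, we have $f_\beta(v+\theta+a)\le\operatorname{clip}(v)+\theta+a+1/(T\beta)$. By induction, $G_\beta\le G+\theta+i/(T\beta)$ at states with at most $i$ steps remaining. Taking $i=T$ gives the upper bound.

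For the lower bound, note that $f_\beta(1-v)=1-f_\beta(v)$, and that the same identity holds for $\operatorname{clip}$. We can therefore apply the same argument to $1-G_\beta$ and $1-G$, with $-R$ in place of $R$. ∎

*Proof of Lemma B.4.* We alternate between two steps while increasing $\beta$. All sample sizes below follow from Chebyshev's inequality.

**Step 1: from $C_\beta$ to $G_\beta$.** Suppose that we have a $\frac1{2\beta}$-oracle for $C_\beta$. Simulate a path $Y_0=y,Y_1,\dots,Y_\tau$ to termination, with rewards $R_0,\dots,R_{\tau-1}$. At each nonterminal $Y_t$, independently call the oracle to obtain $\hat C_t$. Set $Z_\tau=0$ and

$$Z_t=f_\beta(\hat C_t)+f_\beta'(\hat C_t)\,(R_t+Z_{t+1}-\hat C_t).$$

Let $d(y)=\mathbb E_yZ_0-G_\beta(y)$ be the bias, and let $\kappa=\kappa_\beta(\hat C_0)$. The first transition is independent of $\hat C_0$. So part 1 of Lemma B.5 gives

$$\big|\mathbb E_y[Z_0\mid\hat C_0]-G_\beta(y)\big|\le\kappa\,\frac1{4\beta}+(1-\kappa)\,\mathbb E_y|d(Y')|.$$

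By backward induction, $|d|\le1/(4\beta)$ at every state. In particular, the bias does not grow with the horizon.

Since $|\hat C_t|\le B+2$, we have $|Z_0|\le5TB$. The average of $O(T^2B^2\beta^2)$ independent copies of $Z_0$ is therefore within $0.3/\beta$ of $G_\beta(y)$ with probability at least $7/8$.

**Step 2: from $G_\beta$ to $C_{\beta'}$.** Let $\beta'=\beta+1/60$, and suppose that we have a $\frac{0.3}\beta$-oracle $\hat G$ for $G_\beta$. By part 2 of Lemma B.5, its output is within $0.4/\beta$ of $G_{\beta'}$.

Average $O(B^2\beta^2)$ independent samples of $R+\hat G(Y')$. With probability at least $7/8$, the result is within $0.45/\beta\le1/(2\beta')$ of $C_{\beta'}(y)$.

**Combining the steps.** At $\beta=1/2$, Step 1 needs accuracy one. Since $G_\beta\in[0,1]$, we achieve this by estimating $\mathbb E_yR$ to within $1/2$ and adding $1/2$. This takes $O(B^2)$ transitions.

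We then alternate the two steps, each time using Lemma B.1 to replace the oracle by the estimator just constructed. We stop after Step 1 at the first $\beta\ge8(1+\log T)$.

There are $O(\log T)$ steps, and each multiplies the number of sampled transitions by at most $(TB)^{O(1)}$. By part 3 of Lemma B.5, the final estimator has error at most $0.3/8+1/8<1/4$ as an estimator of $G$. ∎

## C Proof of Theorem 5.1

*Proof.* We work with the penalized problem of Section 2.3. The actual planner carries out only the first $K$ acceptances of the rule described below, which is at least as good.

Let $n=\lceil16/\epsilon^2\rceil$. If $T\le n$, the result follows directly from Theorem 4.2. Otherwise, split the horizon into $n$ nonempty consecutive blocks of length at most $\ell=\lceil T/n\rceil\le2T/n$.

**The virtual problem.** In period $i\le n$, the state is the history up to the end of block $i$. An action is an integer $u$ between zero and the length of the block. Its reward $w_i(u)$ is the sum of the $u$ largest offers in the block. The initial stock is $K$, and the terminal penalty is as before.

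This is a single-resource problem of rate $\ell$. Its optimal value is at least the original one, since the virtual seller has more information.

We run the planner of Theorem 4.2 on this problem with accuracy parameter one. At the end of each block $i$, it produces a virtual action $u_i$. Its regret is at most $\ell$ and its budget is $\exp(O(\log^3n))$. Each of its simulator calls is one call to the original simulator.

**The real decisions.** Let $W=\ell\sqrt n$ and $\Delta_0=0$. In block $i$, accept every offer that exceeds $m_i=\Delta_{i-1}/W$. Let $a_i$ be the number of acceptances, and set $\Delta_i=\Delta_{i-1}+a_i-u_i$.

This rule is online, since $m_i$ is known when the block begins. It collects $w_i(a_i)$ in block $i$, and $a_i$ maximizes $w_i(a)-m_ia$. Since $|\Delta_i-\Delta_{i-1}|\le\ell$, on every path

$$
\begin{aligned}
\sum_{i=1}^n\big(w_i(a_i)-w_i(u_i)\big)
&\ge\frac1W\sum_{i=1}^n\Delta_{i-1}(\Delta_i-\Delta_{i-1})\\
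&=\frac{\Delta_n^2-\sum_{i=1}^n(\Delta_i-\Delta_{i-1})^2}{2W}
\ \ge\ \frac{\Delta_n^2}{2W}-\frac W2.
\end{aligned}
$$

The real and virtual terminal penalties differ by at most $|\Delta_n|\le\Delta_n^2/(2W)+W/2$. So the real penalized reward is at least the virtual one minus $W$. The total regret is at most

$$\ell+W\le\frac{2T}n+\frac{2T}{\sqrt n}\le\frac{\epsilon T}8+\frac{\epsilon T}2\le\epsilon T.$$

The real decisions use no further simulation, so the budget is $\exp(O(\log^3(2/\epsilon)))$. ∎
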